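\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bw}{{\bf w}}
\newcommand{\ba}{{\bf a}}
\newcommand{\bb}{{\bf b}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bW}{{\bf W}}

\title{\Large\bf Stochastic Feedforward Networks with Random Weights:\\ Universal Approximation at the Parameter Counting Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The known universal approximators among sigmoid belief networks rest on carefully designed fixed weights. We show that the design can be dropped at asymptotically no cost in trainable parameters. Consider a fully connected stochastic network with $d$ binary inputs and $s$ binary outputs. All weights, including those of the output layer, are independent Gaussians and are frozen. Only the biases and one common gain may be adjusted. The set of Markov kernels has dimension $D=2^d(2^s-1)$, so no choice of frozen weights gives a universal approximator with fewer than $D-s-1$ hidden units. We prove that with $(1+\varepsilon)D$ hidden units the random network represents every strictly positive Markov kernel exactly, with probability tending to one. This holds for all shapes in which width and depth exceed fixed polynomials in $d+s$. For a given Boolean function, $\varepsilon 2^d$ units suffice. The proof combines a form of probability sharing that needs no copying of states with the method of spread measures from random graph theory.
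\end{abstract}

\section{Introduction}

A stochastic feedforward network assigns to each input a probability distribution over the outputs. With $d$ binary inputs and $s$ binary outputs, such assignments form a polytope of dimension
\[
D=2^d(2^s-1).
\]
\citet{MM} showed that a universal approximator needs $D$ trainable parameters, and they built deep networks that have exactly this many. In the simplest version of their construction, all trainable parameters are biases. The rest of the network is a fixed machine that copies bits, recognizes states and writes the result to the output layer. They point to its many fixed weights and ask for more compact constructions.

This raises the question of how much of the expressive power comes from the trainable parameters, and how much from the design of the fixed ones. A direct test is to replace all the weights by noise. Networks with frozen weights and adjustable biases are also of independent interest, in fine-tuning and as models of neural circuits that change their function without changing their synapses \citep{BitFit,Williams}.

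One might expect a narrow random network to fail this test. Its layers scramble their inputs, so there is no evident way to copy a state or to store a partial result. Changing one bias alters the computation for many inputs at once. Moreover, the output layer reads the last hidden layer in a code that we cannot choose. We show that, to first order, none of this costs anything. Write $n=d+s$, and consider networks of width at least $n^{50}$ and depth at least $n^2$ with frozen weights and one adjustable common gain. We prove the following, for every fixed $\varepsilon\in(0,1)$.

\begin{itemize}
\item \textit{With Gaussian weights and $(1+\varepsilon)D$ hidden units, the network is a universal approximator of Markov kernels with probability $1-o(1)$. With fewer than $D-s-1$ hidden units it is not universal, whatever the weights.}

\item \textit{In the first case, all but exactly $D$ of the biases can be fixed independently of the target. A gain of $2^{6n}\ln(1/\eta)$ then suffices to represent exactly every kernel with entries at least $\eta$.}

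\item \textit{Any given Boolean function of $d$ variables is computed, with probability $1-o(1)$, by a Gaussian threshold network with $\varepsilon2^d$ hidden units in which only the thresholds are chosen.}
\end{itemize}

Thus universal approximation has a sharp threshold at one hidden unit per degree of freedom. No design of the frozen weights improves on a random draw by more than a factor $1+o(1)$.

Section~\ref{sec:previous} reviews related results and Section~\ref{sec:setting} defines the model. The theorems are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:conclusion} lists open problems.

\section{Overview of Previous Works and Results}\label{sec:previous}

Sigmoid belief networks are due to \citet{Neal}. \citet{SH} proved that deep narrow ones approximate all distributions, by moving probability mass from state to state. This method of probability sharing was made more efficient by \citet{LB} and \citet{MA}, and was extended to Markov kernels by \citet{MM}. In the last work, the deep networks that train only biases have between $s2^{n}$ and $n2^{n}$ hidden units. \citet{Smirnov} used Brouwer's theorem to turn the approximation of Sutskever and Hinton into an exact representation, and we use his argument for the same purpose. All of these constructions choose the weights.

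For deterministic networks, \citet{Williams} proved that a hidden layer with random weights and learned biases can approximate any given continuous function. They select a copy of a designed network inside a far wider random one, in the spirit of pruning results \citep{Malach}. They leave open both the true scaling of the size and the case of threshold activations. Other works train a scale as well as a shift in each unit \citep{Frankle,Giannou,Burkholz}. We know of no earlier universality theorem for stochastic networks with random weights, and of no result for frozen random weights that meets a counting bound with leading constant one. Our proof does not simulate a designed network.

Several tools come from elsewhere. That random layers of sign units decorrelate their inputs is well known; see \citet{Das} and, for infinite width, \citet{Mozeika}. We prove the forms of this fact that we need. In doing so we compare two conditionally independent copies of the weights, a standard device in Bayesian learning theory \citep{HKS}. Spread measures were developed by \citet{ALWZ} and \citet{FKNP}, and versions with several scales were studied by \citet{Spiro}. Lemma~\ref{lem:spread} is such a version, proved by the minimal fragment argument of \citet{PP}. The comparison that follows it is in the manner of \citet{McD}.

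\section{Markov Kernels and Stochastic Networks}\label{sec:setting}

\subsection*{Markov Kernels}

Let $d\ge0$ and $s\ge1$. A Markov kernel $P$ gives a distribution $P(\cdot|\bx)$ on $\{\pm1\}^s$ for each $\bx\in\{\pm1\}^d$. We write $\Delta_{d,s}$ for the polytope of all kernels, and $\Delta^+_{d,s}$ for the set of those with positive entries. A subset of $\Delta_{d,s}$ is a \emph{universal approximator} if it is dense. Throughout,
\[
n=d+s,\qquad K=2^n,\qquad M=2^s,\qquad D=\dim\Delta_{d,s}=2^d(M-1)\ge K/2 .
\]

\subsection*{Networks with Frozen Weights}

The network has $L$ hidden layers of width $m$, and hence $N=mL$ hidden units. Consecutive layers are fully connected. Each hidden or output unit $u$ has a weight vector $\bw_u$ and a bias $b_u$. Given the state $\bz$ of the preceding layer, the units of a layer are independent, and
\[
\Pr(u=+1\mid \bz)=\sigma\big(\alpha\ip{\bw_u}{\bz}+b_u\big),\qquad \sigma(t)=\frac1{1+e^{-t}} .
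\]
The \emph{gain} $\alpha>0$ is an inverse temperature shared by all units. Let $P_{\alpha,\bb}$ be the conditional distribution of the output given the input. For frozen weights $\bW=(\bw_u)$, the model is
\[
\mathcal N(\bW)=\{P_{\alpha,\bb}:\alpha>0,\ \bb\in\R^{N+s}\}\subseteq\Delta^+_{d,s}.
\]
Coding the states by $\{0,1\}$ gives the same model, since the gain and the biases absorb the change of coordinates. We call the weights \emph{random} if all their entries are independent standard Gaussians.

\section{Results for Random Deep Networks}\label{sec:results}

Fix $\varepsilon\in(0,1)$. The terms $o(1)$ below tend to zero as $n\to\infty$, uniformly in everything except $\varepsilon$.

\begin{theorem}\label{thm:main}
Let $m\ge n^{50}$, $L\ge n^2$ and $(1+\varepsilon)D\le mL\le D^2$. For random weights,
\[
\Pr\big(\mathcal N(\bW)=\Delta^+_{d,s}\big)=1-o(1).
\]
In particular, the network is a universal approximator with probability $1-o(1)$.
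\end{theorem}

One draw of the weights serves all targets. No relation between $d$ and $s$ is assumed, so the theorem covers generative models ($d=0$) as well as stochastic classifiers ($s=1$). The admissible shapes range from polynomial width and exponential depth to the reverse. The condition $mL\le D^2$ only keeps the union bounds and the accumulated error in range.

\subsection*{Parameter Count}

The number of units in Theorem~\ref{thm:main} is asymptotically optimal, even among designed weights.

\begin{proposition}\label{prop:lower}
If $N+s+1<D$, then for every $\bW$ the closure of $\mathcal N(\bW)$ has measure zero in $\Delta_{d,s}$.
\end{proposition}

\subsection*{Representation with Finite Weights and Biases}

Theorem~\ref{thm:main} follows from a more precise statement.

\begin{theorem}\label{thm:finite}
Under the assumptions of Theorem~\ref{thm:main}, with probability $1-o(1)$ there are real numbers $(t_u)$ and a set $\mathcal U$ of exactly $D$ hidden units, depending only on $\bW$, with the following property. Let $0<\eta\le\frac12$ and $\alpha\ge2^{6n}\ln(1/\eta)$. Then every kernel with all entries at least $\eta$ equals $P_{\alpha,\bb}$ for some $\bb$ with $b_u=-\alpha t_u$ for all $u\notin\mathcal U$.
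\end{theorem}

\subsection*{Deterministic Targets}

A single deterministic target is not subject to the dimension count. For such targets the number of labels stored per bias is unbounded.

\begin{theorem}\label{thm:boolean}
Let $s=1$, $m\ge n^{50}$, $L\ge n^2$ and $\varepsilon2^d\le mL\le4^d$. Fix any $f\colon\{\pm1\}^d\to\{\pm1\}$. For random weights, with probability $1-o(1)$ there are thresholds $(t_u)$ such that the network with units $\bz\mapsto\sgn(\ip{\bw_u}{\bz}-t_u)$ computes $f$.
\end{theorem}

\section{Proofs for Random Deep Networks}\label{sec:proofs}

We divide the network into three consecutive parts. The first has about $D$ units. It distributes the mass of each input, in arbitrary proportions, over $M$ hidden states reserved for that input. It remains to send these $M$ states to the $M$ different outputs, for all inputs at once. The second part uses a small fraction of the units to offer many ways of routing the $K$ states onward. The third part has zero thresholds and attaches nearly independent outputs to the states that can reach it. We then show that one of the routings is correct.

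\subsection{Notation}

We assume that $n$ is large, $m\ge n^{50}$ and $mL\le4^n$. Put
\[
\rho=n^{-24},\qquad \tau=20n,\qquad J=n^{21}K,\qquad B=\ln\ln n,\qquad \delta=\varepsilon/4 .
\]
A probability is \emph{negligible} if it is $O(e^{-cn^2})$ for a constant $c>0$. The complementary event then holds \emph{with overwhelming probability} (w.o.p.). A sum of $2^{O(n)}$ uniformly negligible probabilities is negligible.

Until Section~\ref{sec:error} we work at infinite gain. A unit with threshold $t_u$ then takes the value $\sgn(\ip{\bw_u}{\bz}-t_u)$. If $t_u=\ip{\bw_u}{\bz}$, we call $u$ a \emph{switch} for $\bz$, and both values are allowed. A layer is \emph{plain} if all its thresholds are zero.

We reveal the weights layer by layer. For each layer we keep a set of \emph{tracked} states, which contains all states that the construction can produce there. It depends only on the weights revealed so far. If it ever has more than $J$ elements, we declare failure. Ties other than switches have probability zero and are ignored.

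For states $\bz,\bz'\in\{\pm1\}^m$, put $\hat\bz=\bz/\sqrt m$ and call $\ip{\hat\bz}{\hat\bz'}$ their \emph{overlap}. A family of states is \emph{separated} if no two members are equal or antipodal. It is \emph{nearly orthogonal} if all overlaps between different members lie in $[-\rho,\rho]$. Recall that a Gaussian vector gives different signs to two vectors at angle $\phi$ with probability $\phi/\pi$. Distinct states have angle at least $2/\sqrt m$.

\begin{lemma}\label{lem:overlap}
Let $\bz\ne\pm\bz'$ have overlap $q$, and apply a plain layer. W.o.p., any two states within Hamming distance $n^2$ of the respective images have an overlap $q'$ with
\[
|q'|\le\tfrac23|q|+\tfrac\rho6\quad\text{if }|q|\le\tfrac12,
\qquad
1-|q'|\ge1.1\,(1-|q|)\quad\text{if }|q|\ge\tfrac12 .
\]
Hence, for families of at most $J$ states, a plain layer w.o.p.\ preserves separation and near orthogonality, even after such perturbations. Moreover, $\tau$ plain layers w.o.p.\ make a separated family nearly orthogonal.
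\end{lemma}

\begin{proof}
By symmetry let $q\ge0$. The Hamming distance of the images is binomial with parameters $m$ and $\arccos(q)/\pi$, so their overlap has mean $\frac2\pi\arcsin q$. The perturbation changes the overlap by at most $4n^2/m$.

If $q\le\frac12$, the mean lies in $[0,\frac23q]$. Hoeffding's inequality gives the claim, since $m\rho^2\ge n^2$.

If $q\ge\frac12$, put $t=1-q\in[2/m,\frac12]$. Then $1-\frac2\pi\arcsin q\ge\frac2\pi\sqrt{2t}\ge0.9\sqrt t$, and the binomial mean is at least $\sqrt m/2$. By Chernoff's inequality, w.o.p.\ $1-q'\ge0.8\sqrt t\ge1.1t$. Also $q'\ge0$ w.o.p., as the mean overlap is at least $\frac13$.

Finally, $\log_{1.1}m\le15n$ layers bring $|q|$ down to $\frac12$, and $O(\log n)$ more bring it down to $\rho$.
\end{proof}

\subsection{Probability Mass Sharing}

Classical sharing steps copy all states that they do not modify. For us it is enough that these states stay distinct. This lets every unit of a random layer carry out a sharing step.

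\begin{lemma}\label{lem:sharing}
Take a set of distinct states, and attach to each a binary tree of height at most $n$. Suppose that the trees have at most $J$ leaves and exactly $I$ inner nodes in total. Let $T\ge I/m+n+1$. W.o.p., the next $T$ layers admit thresholds and an assignment of distinct units to the inner nodes such that:
\begin{enumerate}
\item Started at one of the states, the network descends its tree. The switches it meets are the units of the inner nodes it visits, and their values select the children.
\item The final states, one for each leaf, form a separated family.
\end{enumerate}
\end{lemma}

\begin{proof}
We maintain a set of current nodes with distinct states, starting from the roots. Before revealing a layer, select $m$ current inner nodes, or all of them if there are fewer, and give each its own unit. Make that unit a switch for the state of the node, and give all other units threshold zero. A selected node has two successor states, which differ at its switch. They become the states of its children. Every other current node has one successor state.

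Let $\bz\ne\bz'$ be current states. At least $m-2$ units have threshold zero or are switches for a third state $\bz_0$. In the second case, the unit distinguishes $\bz$ from $\bz'$ if $\bw_u$ gives different signs to $\bz-\bz_0$ and $\bz'-\bz_0$. These vectors have different nonempty supports $A,A'$, and the squared cosine of their angle is
\[
\frac{|A\cap A'|^2}{|A||A'|}\le1-\frac1m .
\]
So each of these $m-2$ units independently distinguishes $\bz$ from $\bz'$ with probability at least $1/(\pi\sqrt m)$. W.o.p., all successor states are therefore distinct.

At most $I/m$ layers use $m$ switches. Every other layer lowers the largest remaining height until it is zero. Hence only leaves remain after $T-1$ layers. In the last layer, give one unit a threshold so low that it equals $+1$ on all tracked states, and give the others threshold zero. The states stay distinct w.o.p., and no two are antipodal.
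\end{proof}

\subsection{A Spread Family of Routings}

The second part has only about $\delta K$ units, too few to give each of $K$ states a switch. Instead, each threshold ranges over a window that affects many states. We show that the resulting routings are spread out on every subset of the states.

\begin{proposition}\label{prop:routing}
Let $(\bz_i)$ be a separated family of at most $K$ states. With probability $1-o(1)$, a block of at most $(\delta+\frac1n)K/m+22n$ further layers has the following property. There are disjoint sets $Z_i$ of states, whose union $Z$ is separated and has at most $J$ elements, and a measure $\mu$ of total mass at least $\frac12$ on $\prod_iZ_i$, such that:
\begin{enumerate}
\item For each $(\zeta_i)$ in the support of $\mu$, some choice of thresholds in the block maps every $\bz_i$ to $\zeta_i$.
\item For every $A\subseteq Z$ of size $k\ge1$,
\begin{equation}\label{eq:spread}
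\mu\big(A\subseteq\{\zeta_i\}_i\big)\le\Big(\frac{k}{BK}+n^{-3/2}\Big)^k .
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
After $\tau$ plain layers we may assume that the $\bz_i$ are nearly orthogonal. The next $\lceil\delta K/m\rceil$ layers are the \emph{window layers}. Let $V\ge\delta K$ be their number of units, and put
\[
\ell=20\ln n,\qquad p=\ell/V,\qquad\text{so that}\qquad Kp\le\ell/\delta,\quad mp\le\ell .
\]
Let $[-\lambda,\lambda]$ have standard Gaussian measure $p$. The \emph{field} of a state $\bz$ at a unit $u$ is $\ip{\bw_u}{\hat\bz}$. The unit is \emph{open} for $\bz$ if the field lies in $[-\lambda,\lambda]$.

\medskip\noindent\textit{Step 1: Paths.}
A \emph{path} is a sequence of states through the window layers that starts at some $\bz_i$. Along it, open units take either value and all other units take the sign of their field. We track the states of all partial paths. Let $c(\omega)$ count the open units along a path $\omega$. Given the state entering a layer, its units are open independently with probability $p$. Therefore
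\begin{equation}\label{eq:paths}
\E\sum_\omega t^{c(\omega)}\le K(1-p+2tp)^V\qquad(t>0).
\end{equation}
Take $t=1$. The expected number of paths is at most $n^{20}K$, so with probability $1-o(1)$ there are at most $J/2$. The same bound then holds for partial paths of each length.

Since $mp\le\ell$, w.o.p.\ no tracked state has more than $n^2$ open units in the next layer. Different successors of one state are then not antipodal, and Lemma~\ref{lem:overlap} applies to successors of different states. By induction, w.o.p.\ the endpoints of the partial paths in each layer are separated, and those coming from different $\bz_i$ have overlap in $[-\rho,\rho]$.

Paths with few open units need extra choices. Put
\[
r(\omega)=\big\lceil n^2(2/3)^{c(\omega)}\big\rceil .
\]
We have $\lceil y\rceil-1\le y^3$ for $y>0$. So \eqref{eq:paths} with $t=8/27$ gives
\[
\E\sum_\omega\big(r(\omega)-1\big)\le n^6Ke^{-11\ell/27}\le K/n^2 .
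\]
With probability $1-o(1)$ the sum is at most $K/n$. Using Lemma~\ref{lem:sharing} and $\lceil K/(nm)\rceil+n+1$ more layers, attach a tree with $r(\omega)$ leaves to the endpoint of each path $\omega$. The total number of layers is as claimed. Let $Z_i$ consist of the final states of the leaves belonging to paths from $\bz_i$. Then $Z$ is separated and $|Z|\le J$.

\medskip\noindent\textit{Step 2: The measure.}
Give the window units thresholds $\sqrt m\,\theta_u$, where the $\theta_u$ are independent of each other and of the weights. With probability $\frac13$ each, $\theta_u$ equals $-\lambda$, equals $\lambda$, or is a standard Gaussian conditioned on $[-\lambda,\lambda]$. In the last case we call $u$ \emph{interior}. The vector $\theta$ selects one path $\omega_i(\theta)$ from each $\bz_i$. For each $i$ independently, choose a uniform leaf of the tree of $\omega_i(\theta)$, and let $\zeta_i$ be its final state. These leaves are reached by moving the thresholds of the relevant switches slightly up or down. This gives the first assertion.

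Let $\theta'$ be an independent copy of $\theta$. For a set $S$ of indices, define
\[
Q_\theta(S)=\Pr_{\theta'}\big(\omega_i(\theta')=\omega_i(\theta)\text{ for all }i\in S\big)=\prod_uG_u(S).
\]
Here $G_u(S)$ is the probability over $\theta'_u$ that no field at $u$ of the paths $\omega_i(\theta)$, $i\in S$, lies between $\theta_u$ and $\theta'_u$. Call $\theta$ \emph{good} if every nonempty $S$, of size $k$ say, satisfies
\begin{equation}\label{eq:good}
\frac{Q_\theta(S)}{\prod_{i\in S}r(\omega_i(\theta))}\le\Big(\frac k{BK}+n^{-3/2}\Big)^k .
\end{equation}
Let $\mu$ be the law of $(\zeta_i)$ restricted to the event that $\theta$ is good, without normalization. If the left side of \eqref{eq:spread} is positive, then $A$ consists of one leaf for each path $\omega_i(\theta)$, $i\in S$, for some good $\theta$ and some $S$ of size $k$. Its mass is at most the left side of \eqref{eq:good}. This proves \eqref{eq:spread}.

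It remains to show that $\theta$ is good with probability $1-o(1)$ jointly over $\theta$ and the weights. Markov's inequality then shows that $\mu$ has mass at least $\frac12$, with probability $1-o(1)$ over the weights.

Let $\mathcal E$ be the event that the states of the paths $\omega_i(\theta)$ are nearly orthogonal on entering every window layer. It has probability $1-o(1)$ by Step 1. The conditional estimates below are for one unit. They are taken given the weights and thresholds of the earlier layers, when the entering states are nearly orthogonal. The units of a layer are conditionally independent, so these estimates multiply to give bounds for expectations restricted to $\mathcal E$.

The Gram matrix of $j\le n^2$ nearly orthogonal normalized states is within $n^{-22}$ of the identity in operator norm. Hence their fields satisfy
\begin{equation}\label{eq:density}
\text{joint density}\ \le\ (1+\tfrac1n)\times\text{standard Gaussian density}\qquad\text{on }[-1,1]^j .
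\end{equation}
Fix $S$ of size $k$, and put $x=k/K$. There are at most $(e/x)^k$ sets of this size.

\medskip\noindent\textit{Step 3: Small sets, $x\le(\ln n)^{-4}$.}
Let $X_u$ count the $i\in S$ for which $u$ is open along $\omega_i(\theta)$. By \eqref{eq:density}, conditionally,
\[
\Pr(X_u\ge j)\le2(kp)^j/j!\qquad(j\le n^2).
\]
The same estimate applies to the full index set. As $Kp=O(\ln n)$, it shows that on $\mathcal E$, outside a negligible event, $X_u<n^2$ for all $u$ and all $S$. Put $R_u=(\min\{X_u,n^2\}-1)^+$ and $R=\sum_uR_u$. Conditionally,
\[
\E\,(kp)^{-R_u}\le1+\sum_{j\ge2}\frac{2kp}{j!}\le1+2kp .
\]
Hence $\E[(kp)^{-R};\mathcal E]\le e^{2k\ell}=n^{40k}$. In this range $kp\le x\ell/\delta\le\sqrt x$. So the probability that $\mathcal E$ holds and some $S$ of size $k$ has $R\ge k\ln n$ is at most
\[
\big(e\,n^{40}x^{(\ln n)/2-1}\big)^k\le n^{-k}.
\]
These bounds sum to $o(1)$.

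If $X_u\ge1$, one of the thresholds $\pm\lambda$ changes the value of $u$ on one of the paths. Thus $G_u(S)\le\frac23$. The number of such units is $\sum_{i\in S}c(\omega_i(\theta))-R$. When $R<k\ln n$, the left side of \eqref{eq:good} is therefore at most
\[
n^{-2k}(3/2)^{k\ln n}\le n^{-3k/2}.
\]

\medskip\noindent\textit{Step 4: Large sets, $x>(\ln n)^{-4}$.}
W.o.p.\ at least $V/4$ units are interior. Condition on such a set of interior units, and let $u$ belong to it. Let $Y$ count the fields at $u$, for $i\in S$, in a fixed subinterval of $[-\lambda,\lambda]$. Its conditional mean $y$ is $k$ times the Gaussian measure of the interval, so $y\le Kp\le n$. By \eqref{eq:density}, $\E Y^2\le y+(1+\frac1n)y^2$. Consequently,
\[
\Pr(Y=0)\le1-\frac{y^2}{\E Y^2}\le\frac{1+y/n}{1+y+y/n}\le\frac1{1+y/2}.
\]
The interval between $\theta_u$ and $\theta'_u$ has Gaussian measure at most $tp/2$ with probability at most $t$, for $0\le t\le1$. Averaging over both thresholds, and using $\ln(1+v)/v\le(1+v)^{-1/2}$, we get
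\[
\E\,G_u(S)\le\int_0^1\frac{dt}{1+tkp/4}\le(1+kp/4)^{-1/2}.
\]
The function $V\mapsto V\ln(1+k\ell/(4V))$ is increasing, and $V\ge\delta K$. So
\[
\E[Q_\theta(S);\mathcal E]\le(1+kp/4)^{-V/8}\le(1+v)^{-\delta K/8},\qquad v=\frac{x\ell}{4\delta}.
\]
We claim that
\begin{equation}\label{eq:entropy}
\frac\delta8\ln(1+v)\ge x\ln\frac{e^2B}{x^2}.
\end{equation}
Suppose $v\le\sqrt\ell$. The left side equals $\frac{x\ell}{32}\cdot\frac{\ln(1+v)}v$, which is at least $\frac{x\ell}{32(1+v)}\ge x\sqrt\ell/64$. The right side is $O(x\ln\ln n)$. Suppose instead that $v>\sqrt\ell$. The left side is at least $\frac\delta{16}\ln\ell$. The right side increases with $x$ on $(0,1]$, so it is at most $2+\ln B$. In both cases \eqref{eq:entropy} holds for large $n$.

By Markov's inequality and \eqref{eq:entropy}, the probability that $\mathcal E$ holds and some $S$ of size $k$ has $Q_\theta(S)>(x/B)^k$ is at most
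\[
(e/x)^k(B/x)^k(1+v)^{-\delta K/8}\le e^{-k}.
\]
The sum over $k>K(\ln n)^{-4}$ is $o(1)$. This proves \eqref{eq:good} for large sets and completes the proof.
\end{proof}

\subsection{The Last Layers}

The third part is plain, including the output layer. Let $\Phi(\bz)\in\{\pm1\}^s$ be the output that it produces from a state $\bz$.

\begin{proposition}\label{prop:labels}
Let $Z$ be a separated family of at most $J$ states. Suppose that the third part has at least $2\tau+K/(nm)$ hidden layers. On an extension of the probability space there are independent variables $\xi_\bz\in\{\pm1\}^s\cup\{*\}$, $\bz\in Z$, with
\[
\Pr(\xi_\bz=\by)=\frac1{2M}\qquad\text{for every }\by\in\{\pm1\}^s,
\]
such that w.o.p.\ $\xi_\bz\in\{\Phi(\bz),*\}$ for all $\bz\in Z$.
\end{proposition}

\begin{proof}
Call the last $\tau$ hidden layers and the output layer the \emph{back}, and the layers before them the \emph{front}. Enumerate $Z$ as $\bz_1,\bz_2,\dots$. Let $\mathcal F_k$ record the trajectories of $\bz_1,\dots,\bz_{k-1}$ through the front. Let $\nu_k$ be the conditional law, given $\mathcal F_k$, of the state that $\bz_k$ reaches at the end of the front.

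\medskip\noindent\textit{Step 1: Two independent samples from $\nu_k$ are w.o.p.\ separated.}
The probability here includes the randomness of $\mathcal F_k$. Given $\mathcal F_k$, the weight vectors of the front are independent. Each is a Gaussian conditioned on its \emph{cell}, the cone of vectors that produce the recorded signs. Take a conditionally independent copy $(\bw'_u)$ of these weights. Equivalently, proceed layer by layer, drawing each $\bw_u$ afresh and then drawing $\bw'_u$ from the Gaussian conditioned on the cell $C$ of $\bw_u$. Given the earlier layers of both copies, the pairs $(\bw_u,\bw'_u)$ in a layer are independent. The two samples arise by running $\bz_k$ through the two copies.

Let $\ba,\ba'$ be the two states entering a layer. Put $f=\Pr(\ip{\bw_u}{\ba}>0\mid C)$ and $f'=\Pr(\ip{\bw_u}{\ba'}>0\mid C)$. The two copies of $u$ disagree with probability
\begin{align*}
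\E[f(1-f')+f'(1-f)]&\ge\tfrac12\E\min\{f+f',\,2-f-f'\}\\
&\ge\tfrac12\Pr\big(\sgn\ip{\bw_u}{\ba}\ne\sgn\ip{\bw_u}{\ba'}\big).
\end{align*}
If $\ba\ne\ba'$, this is at least $1/(\pi\sqrt m)$. Likewise, if $\ba\ne-\ba'$, the copies agree with at least this probability. So w.o.p.\ the two states never become antipodal, and once they differ they keep differing.

We must show that they do come to differ. By Lemma~\ref{lem:overlap}, w.o.p.\ the images of $Z$ in the first copy are nearly orthogonal from layer $\tau$ on. Suppose then that $\ba=\ba'$, and that $\ba$ has overlap in $[-\rho,\rho]$ with each recorded state $\bv_j$, $j<k$, entering the layer. Write $\bw_u=\bw^\perp+g\hat\ba$ with $\bw^\perp\perp\ba$. Put $h=1/(2\rho J)=n^3/(2K)$, and consider the event
\[
\mathcal A=\big\{\,|g|\le h,\ \ |\ip{\bw^\perp}{\hat\bv_j}|>\rho h\ \text{ for all }j<k\,\big\}.
\]
Each $\ip{\bw^\perp}{\hat\bv_j}$ has density at most $\frac12$, and $g$ is independent of $\bw^\perp$. Hence $\Pr(\mathcal A)\ge\frac23h\,(1-J\rho h)=h/3$.

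The reflection $g\mapsto-g$ preserves $\mathcal A$ and the Gaussian measure. On $\mathcal A$ it preserves the cell and reverses the sign of $\ip{\bw_u}{\ba}$. Therefore $\min\{f,1-f\}\ge\frac12\Pr(\mathcal A\mid C)$. The copies of $u$ thus disagree with probability
\[
\E[2f(1-f)]\ge\E\min\{f,1-f\}\ge h/6 .
\]
At least $K/n$ units of the front lie after layer $\tau$. The probability that near orthogonality holds throughout and the copies agree at all these units is at most $(1-h/6)^{K/n}\le e^{-n^2/12}$.

\medskip\noindent\textit{Step 2: W.o.p., the back maps $\nu_k$ to a law with all probabilities at least $1/(2M)$.}
Let $\nu$ be the image of $\nu_k$ under the $\tau$ hidden layers of the back. By Step 1, Lemma~\ref{lem:overlap} and Markov's inequality, w.o.p.\ the $\nu\otimes\nu$-measure of the pairs with overlap outside $[-\rho,\rho]$ is at most $2^{-3n}$. Assume this, and reveal the output units one at a time.

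Let $\nu'$ be $\nu$ conditioned on a pattern of the output units revealed so far, and suppose that the pattern has mass at least $2^{-n-1}$. The overlap $q$ of two independent samples from $\nu'$ satisfies $\E q^2\le\rho^2+4^{n+1}2^{-3n}\le4\rho^2$. So $\Sigma=\int\hat\bv\hat\bv^\top d\nu'(\bv)$ satisfies
\[
\|\Sigma\|_{\rm op}\le\|\Sigma\|_F=(\E q^2)^{1/2}\le2\rho .
\]
Put $\chi(t)=\min\{1,\max\{0,4nt\}\}$ and $F(\bw)=\int\chi(\ip{\bw}{\hat\bv})\,d\nu'(\bv)$. The function $F$ is $4n\sqrt{2\rho}$-Lipschitz, and its Gaussian mean is at least $\frac12-\frac1{8n}$. By Gaussian concentration, the next output weight vector w.o.p.\ satisfies $F(\pm\bw)\ge\frac12-\frac1{4n}$. Both values of that unit then have at least this $\nu'$-mass. A union bound over the patterns completes the induction, since $(\frac12-\frac1{4n})^j\ge2^{-j-1}$ for $j\le n$.

\medskip\noindent\textit{Step 3: The coupling.}
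Condition on all weights of the back, and reveal the front trajectories in order. At step $k$, let $p_k$ be the conditional law of $\Phi(\bz_k)$. It is the image of $\nu_k$ under the back. If $p_k\ge1/(2M)$ everywhere, set $\xi_{\bz_k}=\Phi(\bz_k)$ with probability $1/(2Mp_k(\Phi(\bz_k)))$, and set $\xi_{\bz_k}=*$ otherwise. If this lower bound on $p_k$ fails, draw $\xi_{\bz_k}$ independently from the required law. In both cases $\xi_{\bz_k}$ has the required law given everything revealed before, so the variables are independent. By Step 2, w.o.p.\ the first case occurs for every $k$.
\end{proof}

\subsection{Universal Approximation}\label{sec:assembly}

A random subset of \emph{density} $p$ contains each element independently with probability $p$.

\begin{lemma}\label{lem:spread}
Let $\mu$ be a measure of total mass at least $\frac12$ on the subsets of size at most $2^n$ of a finite set. Call the sets of positive mass edges. Suppose that $\kappa_0,\dots,\kappa_n>0$ satisfy
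\[
\mu(\{E:E\supseteq A\})\le\kappa_j^{|A|}\qquad\text{whenever }2^{j-1}<|A|\le2^j .
\]
If $\Lambda\ge16$ and $\Lambda\sum_j\kappa_j<1$, then a random subset of density $\Lambda\sum_j\kappa_j$ contains an edge with probability at least $1-8/\sqrt\Lambda$.
\end{lemma}

\begin{proof}
Let $R_n,\dots,R_0$ be independent random subsets of densities $p_j=\Lambda\kappa_j$. Their union has density at most $\sum_jp_j$, so it suffices to find an edge in it. Let $\mathcal H_n$ be the family of edges. Given $\mathcal H_j$, let $\mathcal G_j$ consist of the inclusion-minimal sets among $\{E\setminus R_j:E\in\mathcal H_j\}$. Let $\mathcal C_j$ contain its members of size greater than $2^{j-1}$, and let $\mathcal H_{j-1}$ contain the others.

Condition on $\mathcal H_j$. Consider a pair $(R,A)$ such that $A\in\mathcal G_j$ when $R_j=R$. The set $Y=R\cup A$ contains a member of $\mathcal H_j$. Fix one such member $E_Y$, depending only on $Y$. Then $E_Y\setminus R\subseteq A$, and minimality gives $A=E_Y\setminus R\subseteq E_Y$. So each $Y$ arises from at most $2^{2^j}$ pairs. Moreover $\Pr(R_j=R)\,p_j^{|A|}\le\Pr(R_j=Y)$. It follows that $\E\sum_{A\in\mathcal G_j}p_j^{|A|}\le2^{2^j}$, and hence
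\[
\E\sum_{j=0}^n\sum_{A\in\mathcal C_j}\kappa_j^{|A|}\le\sum_{j=0}^n\big(2/\sqrt\Lambda\big)^{2^j}\le4/\sqrt\Lambda .
\]
The only possible member of $\mathcal H_{-1}$ is the empty set, and its presence means that $\bigcup_jR_j$ contains an edge. If $\mathcal H_{-1}$ has no members, then every edge contains a member of some $\mathcal C_j$. The double sum is then at least $\frac12$. Markov's inequality finishes the proof.
\end{proof}

We now assemble the network of Theorems~\ref{thm:main} and~\ref{thm:finite}.

\subsubsection*{The First Layer}

If $d\ge1$, make the first hidden layer plain. Distinct inputs have angle at least $2/\sqrt d$, so w.o.p.\ their images are distinct. If $d=0$, choose thresholds that put this layer in a fixed state.

\subsubsection*{The Hidden Layers}

Apply Lemma~\ref{lem:sharing} with a complete binary tree of height $s$ for each input. There are exactly $D$ inner nodes, and their units form the set $\mathcal U$. The $K$ leaves give a separated family $(\bz_i)$. Apply Proposition~\ref{prop:routing} to this family. Then apply Proposition~\ref{prop:labels} to the resulting set $Z$, using all remaining layers. The number of hidden layers needed is at most
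\[
\frac{D+\delta K+2K/n}{m}+70n\le\frac{1+\varepsilon/2+4/n}{1+\varepsilon}\,L+\frac{70}{n}\,L\le L .
\]

\subsubsection*{The Output Layer}

Condition on the weights of the first two parts. For each input, choose a uniform bijection from its $M$ leaves to $\{\pm1\}^s$, independently of everything else. Let $\varphi(i)$ be the output assigned to leaf $i$. Together with $(\zeta_i)$ drawn according to $\mu$, this defines a measure of mass at least $\frac12$ on the edges
\[
\{(\zeta_i,\varphi(i)):1\le i\le K\}\subseteq Z\times\{\pm1\}^s .
\]
A uniform bijection takes $k$ prescribed values at $k$ given leaves with probability at most $(M-k)!/M!\le(e/M)^k$. These bounds multiply over the inputs. By \eqref{eq:spread}, Lemma~\ref{lem:spread} applies with
\[
\kappa_j=\frac eM\Big(\frac{2^{j-n}}B+n^{-3/2}\Big),\qquad \Lambda=\frac1{2M\sum_j\kappa_j}.
\]
Since $M\sum_j\kappa_j\le e\,(2/B+(n+1)n^{-3/2})\to0$, we have $\Lambda\to\infty$. So a random subset of $Z\times\{\pm1\}^s$ of density $1/(2M)$ contains an edge with probability $1-o(1)$.

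The same holds for the set $\{(\bz,\xi_\bz):\xi_\bz\ne*\}$. To see this, pass from the first random set to the second one fibre $\{\bz\}\times\{\pm1\}^s$ at a time. An edge meets each fibre at most once. Given the other fibres, either an edge is already present, or one is present exactly when we include at least one of certain $j\ge0$ points of this fibre. The replacement changes the probability of that from $1-(1-\frac1{2M})^j$ to $\frac j{2M}$, which is no smaller.

Hence, with probability $1-o(1)$, there are a routing $(\zeta_i)$ and bijections $\varphi$ with $\Phi(\zeta_i)=\varphi(i)$ for all $i$. Fix thresholds that realize this routing. \emph{For every input, the network now maps the $M$ leaves of its tree bijectively onto the outputs.}

For $\beta\in\R^{\mathcal U}$, let each switch $u\in\mathcal U$ take the value $+1$ with probability $\sigma(\beta_u)$. Call the resulting kernel $P_\beta$. Suppose that $u$ belongs to the tree of $\bx$, and let $Y_u^+$ and $Y_u^-$ be the sets of outputs reached through its two children. Define
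\[
\Psi_u(P)=\ln\frac{P(Y_u^+|\bx)}{P(Y_u^-|\bx)} .
\]
By the chain rule for conditional probabilities, $\Psi\colon\Delta^+_{d,s}\to\R^{\mathcal U}$ is a continuous bijection with inverse $\beta\mapsto P_\beta$. So at infinite gain we obtain every strictly positive kernel.

\begin{proof}[Proof of Theorem~\ref{thm:boolean}]
Repeat the construction with a one-leaf tree for each input. This needs at most $(\delta+2/n)K/m+70n\le L$ layers, because $\delta K=\varepsilon2^d/2$. Take as edges the sets $\{(\zeta_\bx,f(\bx)):\bx\in\{\pm1\}^d\}$. Lemma~\ref{lem:spread} applies with $\kappa_j=2^{j-n}/B+n^{-3/2}$ and $\Lambda=1/(4\sum_j\kappa_j)\to\infty$. The corresponding density is $\frac14=\frac1{2M}$. As above, with probability $1-o(1)$ some routing satisfies $\Phi(\zeta_\bx)=f(\bx)$ for all $\bx$.
\end{proof}

\subsection{Error Analysis for Finite Weights and Biases}\label{sec:error}

\begin{proof}[Proof of Theorems~\ref{thm:finite} and~\ref{thm:main}]
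Put $\gamma=2^{-5n}$. Let $\bz\ne\bz'$ be tracked states entering the layer of a unit $u$. Given the earlier layers, $\ip{\bw_u}{\bz-\bz'}$ is Gaussian with variance at least $4$. It lies in $[-2\gamma,2\gamma]$ with probability at most $\gamma$. Since $(N+s)J^2\gamma\to0$, with probability $1-o(1)$ this happens for no unit and no pair.

We can then move each threshold $t_u$, $u\notin\mathcal U$, to distance at least $\gamma$ from all tracked values $\ip{\bw_u}{\bz}$, without changing any sign. For $u\in\mathcal U$, the threshold equals the value at the state for which $u$ is a switch, and is at distance at least $\gamma$ from the others. These thresholds do not depend on the target.

Set $b_u=-\alpha t_u+\beta_u$ for $u\in\mathcal U$, and $b_u=-\alpha t_u$ otherwise. Write $\widetilde P_\beta=P_{\alpha,\bb}$. On its own state, a switch takes the value $+1$ with probability exactly $\sigma(\beta_u)$. In every other case, a unit receiving a tracked state violates the threshold rule with probability at most $e^{\|\beta\|_\infty-\alpha\gamma}$. Coupling the two networks until the first violation gives
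\begin{equation}\label{eq:error}
|\widetilde P_\beta(\by|\bx)-P_\beta(\by|\bx)|\le(N+s)\,e^{\|\beta\|_\infty-\alpha\gamma}.
\end{equation}

Let $P^*$ have entries at least $\eta$, and put $\beta^*=\Psi(P^*)$. Then $\|\beta^*\|_\infty\le\ln(1/\eta)$. Consider the cube $\|\beta-\beta^*\|_\infty\le1$. Each entry of $P_\beta$ is a product of $s$ sigmoids, and $\ln\sigma$ is $1$-Lipschitz. So on the cube these entries are at least $e^{-s}\eta$. For $\alpha\ge2^{6n}\ln(1/\eta)$, the right side of \eqref{eq:error} is at most
\[
2e\cdot4^n\eta^{2^n-1}\le e^{-s}\eta/4 .
\]
Corresponding entries of $\widetilde P_\beta$ and $P_\beta$ therefore have ratio in $[\frac34,\frac54]$. It follows that $\|\Psi(\widetilde P_\beta)-\beta\|_\infty\le\ln\frac53<1$.

We conclude as in \citet{Smirnov}. The continuous map $\beta\mapsto\beta^*+\beta-\Psi(\widetilde P_\beta)$ sends the cube into itself, so it has a fixed point by Brouwer's theorem. There $\Psi(\widetilde P_\beta)=\beta^*$, which means $\widetilde P_\beta=P^*$. This proves Theorem~\ref{thm:finite}. Every strictly positive kernel has entries at least some $\eta>0$, so Theorem~\ref{thm:main} follows.
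\end{proof}

\subsection{Discussion of the Proofs}

The main difficulty is the assignment of outputs. If the $M$ leaves of a tree received independent uniform outputs, they would miss a constant fraction of the outputs on average. Enlarging the trees until every input reaches every output would cost a factor of order $n$. The window layers avoid this loss. For $V\approx\delta K$, a window is met by order $\ln n$ of the $K$ routed states, so its threshold provides order $\ln\ln n$ bits of choice. A bijection needs only a bounded number of bits per leaf, because $M!\ge(M/e)^M$. Inequality~\eqref{eq:entropy} makes this comparison for all large sets of leaves. The small trees of Proposition~\ref{prop:routing} take care of paths that meet too few windows.

The geometry of the inputs is used only in the first layer. The cube $\{\pm1\}^d$ may therefore be replaced by any $2^d$ unit vectors, in any dimension, with pairwise angles at least $m^{-1/2}$, and Theorems~\ref{thm:main} and~\ref{thm:boolean} remain true. Only the explicit bound on the gain is affected.

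\section{Lower Bound for Arbitrary Frozen Weights}\label{sec:lower}

The following argument adapts the parameter count of \citet{MM} to a common gain. As there, one has to rule out that passing to the closure raises the dimension.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
For fixed $\bW$, the map $(\alpha,\bb)\mapsto P_{\alpha,\bb}$ is definable with parameters in the real exponential field. This structure is o-minimal \citep{Wilkie}. In an o-minimal structure, neither definable maps nor closures increase dimension \citep[Chapter~4]{vdD}. So the closure of $\mathcal N(\bW)$ is definable of dimension at most $N+s+1<D$. By cell decomposition it has $D$-dimensional measure zero.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

When the weights of a deep stochastic network are frozen, the least number of hidden units that allows universal approximation is $(1+o(1))\,2^d(2^s-1)$. Gaussian weights attain this number with high probability, over a wide range of shapes, and they give exact representation of all strictly positive kernels. The fixed circuitry of earlier constructions is therefore not needed. The result is asymptotic, and our estimates converge slowly. It also concerns representation only: the target-independent thresholds are shown to exist, and we give no efficient method for finding them.

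\subsection*{Open Problems}

\begin{itemize}
\item We did not optimize the exponent in $m\ge n^{50}$. What is the least width at which random weights are universal? What is the least width at which they attain the counting bound?

\item Our gain is exponential in $n$. Is this necessary at polynomial width?

\item Given the earlier layers, a threshold has at most $2^d+1$ inequivalent positions on $2^d$ inputs. Hence most Boolean functions need $(1-o(1))2^d/d$ units when the weights are frozen. Can Theorem~\ref{thm:boolean} be improved to this size?

\item Does Theorem~\ref{thm:main} hold for other continuous weight distributions, or when all hidden layers share one random matrix?
\end{itemize}

\end{document}
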